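# What Are Propensity Scores Worth? The Minimax Risk of Offline Recommender Learning under Unknown Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline recommender learning when every rating is observed with at least a prescribed probability, but the actual *propensity scores* are unknown. Propensity-independent methods guard against every rating matrix that fits the realized observation pattern. This looks wasteful, since the true ratings are fixed before the pattern is drawn, and *inverse propensity score* (IPS) estimation profits greatly from that fact. We prove that ***the profit disappears without the propensities***. For every bounded symmetric convex hypothesis class, every propensity floor and every squared Euclidean loss, the minimax risk under sub-Gaussian noise is given by an optimized discrepancy bound. The match is up to logarithmic factors in the risk and in the floor. The theorem allows an additional sample with known propensities, so it also determines the risk of the true-propensity oracle and the value of *missing-completely-at-random* data.

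## 1 Introduction

A recommender is trained on ratings that an earlier policy solicited and that users chose to give. Such feedback is *missing-not-at-random* (MNAR). IPS and doubly robust estimators correct the resulting bias if the probability of each observation is available [Schnabel et al., 2016; Wang et al., 2019]. In practice, these probabilities are often fitted on *missing-completely-at-random* (MCAR) ratings, which are what the methods were meant to replace. Saito and Nomura [2022] call this the *propensity contradiction*. Their remedy is to minimize a bound made of a training loss, a discrepancy and a complexity term.

**Open Problem: The Price of Unknown Propensities.** An upper bound cannot tell us whether the contradiction has been resolved. A discrepancy is a supremum over hypotheses, taken after the observation pattern has been seen. It therefore protects against rating matrices tailored to the whole pattern. Under *overlap*, meaning a floor on the propensities, the true matrix cannot be tailored in this way, because the log contains a random sample independent of it. A learner that knows the propensities can exploit this sample and be polynomially more accurate [Robins and Ritov, 1997].

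Can a learner without propensities do the same, perhaps by estimating them, by correcting higher-order biases, or by using a few MCAR ratings? To our knowledge, answers exist only for particular classes, each with its own lower-bound construction. General optimality results for discrepancy minimization treat the pattern as fixed, which removes the question.

**Contributions.** We answer the question for all bounded symmetric convex classes at once. We first optimize the discrepancy bound over the training loss (Theorem 1). Our main result, Theorem 2, is that ***no learner beats this bound***, up to logarithmic factors, even though overlap holds. It covers the mean-squared-error (MSE) and the evaluation of additive ranking metrics, for which Saito and Nomura asked for a theory. For norm-constrained matrix factorization on an $n\times n$ matrix, unknown propensities multiply the risk of evaluating the average rating by about $n$. MCAR data then help only once they suffice on their own.

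## 2 Preliminaries

Let $\mathcal D=[m]\times[n]$ be the set of user–item pairs and let $N=mn$. We write $x$ for a pair and identify binary matrices with subsets of $\mathcal D$. The restriction of a matrix $D$ to a set $O$ is $D_O$, and $|\cdot|$ is the Euclidean norm. We write $O\sim P$ if the entries $O_x$ are independent Bernoulli$(P_x)$ variables. A random vector $X$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\langle\lambda,X\rangle}\le e^{s^2|\lambda|^2/2}$ for all $\lambda$.

The centered rating matrix $R$ lies in a known class $\mathcal H\subseteq[-1,1]^{\mathcal D}$, which is nonempty, compact, convex and symmetric ($\mathcal H=-\mathcal H$). Examples are max-norm, nuclear-norm, kernel, Lipschitz and total-variation balls, intersected with the cube. The learner sees two independent patterns.

- The **log** is $O\sim P$. The matrix $P$ is unknown and may depend on $R$ in any way, subject to an entrywise floor $P\ge\underline P$. The floor may contain zeros.
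- The **trusted sample** is $A\sim\Pi$, where $\Pi$ is known. A constant $\Pi$ gives MCAR data, and $\Pi=0$ gives learning from MNAR data alone.

The observed ratings are $(Y,Z)=(R_O,R_A)+\xi$, where $\xi$ is 1-sub-Gaussian given $(O,A)$. The entries of $\xi$ need not be independent; see RQ4 in Section 4.

The loss is $\|\hat R-R\|^2$, where $\|D\|=|BD|$ for a fixed linear map $B$. The ideal MSE is $\|D\|^2=|D|^2/N$. An additive ranking metric, such as the discounted cumulative gain of a given ranker, is a linear form $\langle\tau,R\rangle$. Evaluating it corresponds to $\|D\|=|\langle\tau,D\rangle|$. Our object is ***the minimax risk***

$$
\mathfrak M(\underline P,\Pi):=\inf_{\hat R}\ \sup_{R\in\mathcal H,\ P\ge\underline P,\ \xi}\ \mathbb E\|\hat R-R\|^2 .
$$

### 2.1 Existing Methods

**IPS Estimator.** If $P$ is known and positive, $\sum_xO_x\tau_xY_x/P_x$ estimates $\langle\tau,R\rangle$ with risk at most $2\sum_x\tau_x^2/P_x$. This holds in our noise model and does not depend on the size of $\mathcal H$.

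**Propensity Matrix Divergence (PMD).** Saito and Nomura [2022] bound the ideal loss by the naive loss, the largest gap between MCAR and MNAR losses over $\mathcal H$, and a Rademacher term. They give no lower bound, and the gap need not vanish as the log grows.

**Balancing Weights.** For one linear metric, weights that minimize worst-case bias plus variance are nearly minimax *given the pattern* [Donoho, 1994; Kallus, 2020; Armstrong and Kolesár, 2021]. The hard instances vanish, or nearly vanish, on the entire pattern. They are therefore unavailable under overlap.

## 3 Proposed Framework and Algorithm

### 3.1 Theoretical Bound

Fix $O$. A *test* is a pair $(\lambda,w)\in\mathbb R^O\times[-1,1]^{\mathcal D}$. It has a residual, a linear part and a cost:

$$
\begin{aligned}
s_{\lambda,w}(\hat R)&:=\langle\lambda,Y-\hat R_O\rangle+\sum_xw_x(A_xZ_x-\Pi_x\hat R_x),\\
b_{\lambda,w}(D)&:=\langle\lambda,D_O\rangle+\sum_x\P_xw_xD_x,\\
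C(\lambda,w)&:=\exp\Big(\tfrac12|\lambda|^2+3\sum_x\Pi_xw_x^2\Big),
\end{aligned}
$$

where the coefficient $\P_x$ in the second line is $\Pi_x$, so that $s_{\lambda,w}(R')-s_{\lambda,w}(R'+D)=b_{\lambda,w}(D)$.

**Definition 1** (Optimized PMD Bound). Let $a$ be a finite list of tests with weights $a_j\ge0$. Its training loss, discrepancy and complexity are

$$
\hat{\mathcal L}_a(\hat R):=\sum_ja_j\cosh s_j(\hat R),\qquad
\psi_a:=\max_{D\in\mathcal H}\Big\{\|D\|^2-\sum_ja_j\cosh b_j(D)\Big\},\qquad
C_a:=\sum_ja_jC(\lambda_j,w_j).
$$

Set $\Psi(O,\Pi):=\inf_a(\psi_a+C_a)$ and $\bar\Psi(P,\Pi):=\mathbb E_{O\sim P}\Psi(O,\Pi)$.

**Theorem 1** (Propensity-Independent Upper Bound). *For every list $a$ chosen from $O$, and every $\hat R\in\mathcal H$,*

$$
\|\hat R-R\|^2\le2\hat{\mathcal L}_a(\hat R)+4\psi_a+2\hat{\mathcal L}_a(R),\qquad \mathbb E[\hat{\mathcal L}_a(R)\mid O]\le C_a .
$$

*Consequently, $\mathfrak M(\underline P,\Pi)\le4\bar\Psi(\underline P,\Pi)$.*

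This is an elementary argument in the spirit of polyhedral estimation [Juditsky and Nemirovski, 2020]. Our contribution is its converse.

**Theorem 2** (Minimax Risk under Unknown Propensities). *Let $L:=\lceil\log_2(8N)\rceil$, and let $Q:=\min\{1,256L^3\underline P\}$ entrywise. For every $\mathcal H$, $\|\cdot\|$, $\underline P$ and $\Pi$ as in Section 2,*

$$
\frac{\bar\Psi(Q,\Pi)}{2^{15}L^3}\ \le\ \mathfrak M(\underline P,\Pi)\ \le\ 4\,\bar\Psi(\underline P,\Pi).
$$

In words, whatever any learner achieves, discrepancy minimization achieves up to a factor $O(\log^3N)$ once the floor is raised by a factor $O(\log^3N)$. When $\bar\Psi$ decays polynomially in the floor, the two bounds have the same exponent.

The proof is in Appendix A. It must turn a matrix tailored to a whole pattern into one that ignores part of the pattern. We average the tailored matrix over extra pairs, which makes it nearly a polynomial of degree $L$ in the pattern. Chebyshev extrapolation then predicts it from all but a $\Theta(L^{-2})$ fraction of the log, without leaving $2\mathcal H$. On the log, the prediction is a sub-Gaussian vector plus a small remainder.

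Averaging could destroy the matrix, so we average conditionally on a label that describes it. A good learner lets us shorten this label repeatedly at little cost in accuracy. After $L$ rounds the label carries almost no information, which forces the lower bound.

### 3.2 Algorithm

**Algorithm 1** (Optimized Discrepancy Minimization)

1. From $O$, $\Pi$ and $\mathcal H$, choose a list $a$ that nearly minimizes $\psi_a+C_a$.
2. Return $\hat R\in\arg\min_{R'\in\mathcal H}\hat{\mathcal L}_a(R')$.

The algorithm uses neither $P$ nor $\underline P$. Step 2 is convex. We make no claim about the running time of Step 1.

## 4 Results and Discussion

We discuss four research questions. Throughout, let $\mathcal E_O(D):=|D_O|^2+\sum_x\Pi_xD_x^2$.

***RQ1. What are the true propensities worth?*** A learner that knows $P$ treats its log as a trusted sample, so its minimax risk is $\mathfrak M(0,P)$. By Theorem 2, this is $\Psi(\emptyset,P)$ up to a factor $O(L^3)$. A learner that knows $P$ only as a floor is governed by $\bar\Psi(P,0)$. The price of unknown propensities is the gap between these two quantities.

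***RQ2. What is the best propensity-independent bound for an additive ranking metric?*** It is given by a convex program.

**Corollary 1** (Additive Metrics). *If $\|D\|=|\langle\tau,D\rangle|$, then $\Omega\le\Psi\le24\Omega$, where*

$$
\Omega(O,\Pi):=\max\{\langle\tau,D\rangle^2:\ D\in\mathcal H,\ \mathcal E_O(D)\le1\}.
$$

For $\Pi=0$, this is the squared modulus of continuity that governs balancing weights. Their optimality for a fixed pattern thus extends, in the sense of Theorem 2, to random patterns with overlap. To prove a lower bound for a new class, it suffices to exhibit a hypothesis that is small on a random pattern. No hard propensities have to be designed.

***RQ3. Can a few MCAR ratings replace the propensities?*** They cannot, even for matrix factorization.

**Corollary 2** (Matrix Factorization). *Let $m=n\ge2$, and let $\mathcal H$ consist of all $UV^\top$, of any inner dimension, whose factors have rows of norm at most one. Let the metric be the average rating. Take $\underline P\equiv p$ and $\Pi\equiv\pi$, with $(\log n)/n\le p\le1/(1024L^3)$. Then, up to factors polylogarithmic in $n$,*

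$$
\mathfrak M(\underline P,\Pi)\asymp\min\Big\{\frac1{pn},\ \frac1{\pi n^2}\Big\}.
$$

IPS with the true propensities has risk at most $2/(pn^2)$. Matching that guarantee takes about $pn^2$ MCAR ratings, at which point the log can be discarded.

***RQ4. Which assumptions matter?*** The hard instances use noise with dependent entries. We do not prove Theorem 2 for arbitrary learners under exactly independent noise, but two statements follow from it.

- With i.i.d. standard Gaussian noise, the lower bound holds for every learner that is affine in the ratings, however its coefficients depend on the patterns. Indeed, sub-Gaussian noise is centered with covariance at most $I$, so Gaussian noise is worst for such learners. This covers matching, balancing, IPS with propensities fitted to $O$, and doubly robust versions with linear imputation.
- For arbitrary learners, the lower bound holds with an extra factor $s^2$ if i.i.d. Gaussian noise is perturbed by an $s$-sub-Gaussian vector, for any $s\le1$. To see this, scale the hard instances by $s$ and add the Gaussian noise.

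Some structure on $\mathcal H$ is needed. Let $\underline P\equiv p$ and $\Pi=0$. Take the all-ones matrix together with the indicators of all sets of at most $k$ pairs, where $pNL^3\ll k\ll\min\{(pN)^2,N\}$. For a typical fixed pattern drawn from $Q$, the all-ones matrix and the indicator of the pattern cannot be distinguished. Under overlap, comparing $\sum_{x\in O}(1-Y_x)$ with $\sqrt{\#O}$ separates the two kinds of matrix.

## 5 Conclusion

For bounded symmetric convex classes, we determined the minimax risk under unknown propensities up to logarithmic factors. The randomness supplied by overlap gives almost no advantage over a fixed pattern unless its probabilities are known. Thus an optimized discrepancy bound resolves as much of the propensity contradiction as can be resolved in this model. Independent noise for arbitrary learners, non-Euclidean losses and the optimal logarithms remain open.

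## A Omitted Proofs

We use the Gibbs variational principle

$$
\log\mathbb E_\mu e^g=\max_\nu\{\mathbb E_\nu g-\mathrm{KL}(\nu\|\mu)\}.
$$

It implies that if $X$ is $s$-sub-Gaussian, then for any random variable $W$,

$$
\mathbb E\big|\mathbb E[X\mid W]\big|^2\le2s^2I(X;W),\tag{1}
$$

where $I$ is mutual information [Russo and Zou, 2016].

### A.1 Proof of Theorem 1 and a Dual Formula

The matrix $D=(\hat R-R)/2$ lies in $\mathcal H$, and $b_j(D)=(s_j(R)-s_j(\hat R))/2$. Since $\cosh$ is convex and even,

$$
\|D\|^2\le\psi_a+\tfrac12\big(\hat{\mathcal L}_a(R)+\hat{\mathcal L}_a(\hat R)\big).
$$

This is the first inequality. Averaging over $\xi$ and then over $A$ gives

$$
\log\mathbb E[e^{s_{\lambda,w}(R)}\mid O]\le\tfrac12|\lambda|^2+\sum_x\Pi_x\big(e^{w_xR_x+w_x^2/2}-1-w_xR_x\big)\le\log C(\lambda,w).
$$

The last step uses $e^y\le1+y+y^2$ for $y\le3/2$. Applying this also to $(-\lambda,-w)$ proves the second inequality.

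Hence the minimizer of $\hat{\mathcal L}_a$ has conditional risk at most $4(\psi_a+C_a)$. Finally, $\Psi(O,\Pi)$ is nonincreasing in $O$, since $\lambda$ can be extended by zeros. So $\bar\Psi(P,\Pi)\le\bar\Psi(\underline P,\Pi)$ whenever $P\ge\underline P$. ∎

Call a law $\mu$ on $\mathcal H$ *admissible for $O$* if it is symmetric and $\mathbb E_\mu e^{b_{\lambda,w}(D)}\le C(\lambda,w)$ for every test. Let $\Delta:=\max_{D\in\mathcal H}\|D\|$.

**Lemma 1** (Duality).

1. *$\Psi(O,\Pi)$ is the maximum of $\mathbb E_\mu\|D\|^2$ over admissible $\mu$.*
2. *If $D\in\mathcal H$ and $\mathcal E_O(D)\le1$, then $\Psi(O,\Pi)\ge\|D\|^2$. In particular, $\Psi(O,\Pi)\ge\Delta^2/(2N)$.*
3. *If $\mu$ is admissible and a law $\nu$ on $\mathcal H$ has mean $\bar D$, then*
$$
6|\bar D_O|^2+\sum_x\Pi_x\bar D_x^2\le12\,\mathrm{KL}(\nu\|\mu).
$$

*Proof.* (1) The function

$$
\mathbb E_\mu\|D\|^2+\sum_ja_j\big(C(\lambda_j,w_j)-\mathbb E_\mu\cosh b_j(D)\big)
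$$

is affine in $a$. It is affine and continuous in $\mu$ on the weakly compact set of laws on $\mathcal H$. By the minimax theorem we may exchange $\inf_a$ and $\max_\mu$. The inner infimum is then $\mathbb E_\mu\|D\|^2$ if $\mathbb E_\mu\cosh b\le C$ for all tests, and $-\infty$ otherwise. Symmetrizing $\mu$ changes none of these terms and makes $\mathbb E_\mu\cosh b=\mathbb E_\mu e^b$.

(2) Cauchy–Schwarz gives $b_{\lambda,w}(D)^2\le|\lambda|^2+\sum_x\Pi_xw_x^2$. As $\cosh b\le e^{b^2/2}$, the uniform law on $\pm D$ is admissible. Every element of $\mathcal H/\sqrt{2N}$ meets the hypothesis.

(3) Apply the Gibbs principle to $b_{\lambda,w}$ with $\lambda=\bar D_O$ and $w=\bar D/6$. ∎

### A.2 Decoupling a Label from the Pattern

Draw $\tilde S\sim Q$. Given $\tilde S$, draw $D$ from a maximizing admissible law for $\tilde S$. Then $\mathbb ED=0$ and $\mathbb E\|D\|^2=\bar\Psi(Q,\Pi)$.

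A *label* is a finite-valued random variable $\omega$ jointly distributed with $(\tilde S,D)$. Define

$$
f_\omega:=\mathbb E[D\mid\omega],\qquad \eta(\omega):=\mathbb E\|D-f_\omega\|^2,\qquad r(\omega):=I\big(\omega;(\tilde S,D)\big).
$$

**Lemma 2** (Decoupling). *For every label there are maps $F^\omega$, from patterns to $\mathcal H$, such that for $S\sim Q$ independent of $\omega$,*

$$
\mathbb E[F^\omega(S)\mid\omega]=f_\omega,\qquad \mathbb E\|F^\omega(S)-f_\omega\|^2\le\eta(\omega),\qquad \mathbb E\,\mathcal E_S(F^\omega(S))\le12\,r(\omega).
$$

*Proof.* We use the sequential coupling of Marton [1996]. Order $\mathcal D$ and take independent uniform variables $U_x$ on $[0,1]$, independent of $\omega$. Realize the two patterns as

$$
S_x=\mathbb I\{U_x\le Q_x\},\qquad \tilde S_x=\mathbb I\{U_x\le\nu_x\},\qquad \nu_x:=\Pr(\tilde S_x=1\mid\omega,\tilde S_{<x}).
$$

Then draw $D$ from its conditional law given $(\tilde S,\omega)$, using fresh randomness. Put $F^\omega(S):=\mathbb E[D\mid S,\omega]\in\mathcal H$. The first two claims follow from the tower property and Jensen's inequality.

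Given $(\omega,U_{<x},S)$ with $S_x=1$, the probability that $\tilde S_x=0$ is $(1-\nu_x/Q_x)_+$. Also, $S_x$ is independent of $\nu_x$. Jensen's inequality therefore gives

$$
\mathbb E\sum_xS_x\Pr(\tilde S_x=0\mid S,\omega)^2\le\sum_{x:Q_x>0}\mathbb E\frac{(Q_x-\nu_x)_+^2}{Q_x}\le2I(\omega;\tilde S).
$$

The last step uses the chain rule and the Bernoulli bound $\mathrm{KL}(u\|v)\ge(v-u)^2/(2v)$ for $u\le v$.

Let $\bar D:=\mathbb E[D\mid\tilde S,\omega]$, so that $F^\omega(S)=\mathbb E[\bar D\mid S,\omega]$. Write $\bar D_x=\tilde S_x\bar D_x+(1-\tilde S_x)\bar D_x$ and use $|\bar D_x|\le1$. This yields

$$
\mathbb E\,\mathcal E_S(F^\omega(S))\le2\,\mathbb E|\bar D_{\tilde S}|^2+\mathbb E\sum_x\Pi_x\bar D_x^2+4I(\omega;\tilde S).
$$

By Lemma 1(3), the first two terms total at most $12I(\omega;D\mid\tilde S)$. The chain rule completes the proof. ∎

### A.3 Extrapolation from Part of the Log

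Set $\delta:=1/(16L^2)$ and $\theta:=1/(16L)$, and note that $L\ge3$. Call $x$ *active* if $0<Q_x<1$. Generate $T\subseteq O$ independently across pairs:

- For active $x$, put $x$ in $O$ with probability $q_x:=\theta Q_x$. If $x\in O$, put it in $T$ with probability $1-\delta$.
- For other $x$, set $T_x=O_x=Q_x$.

Draw $A\sim\Pi$ independently. Given $T$, the entries of $O$ are independent, and those in $T$ equal one. An active $x\notin T$ is observed with probability at least $\delta q_x=\underline P_x$. An inactive $x\notin T$ has $\underline P_x=0$. Thus

$$
\text{given }T,\quad O\sim P(T)\quad\text{for some }P(T)\ge\underline P.\tag{2}
$$

A rating matrix may therefore depend on $T$ without violating overlap.

**Lemma 3** (Extrapolation). *Let $F$ map patterns to $\mathcal H$, and let $S\sim Q$. There is a matrix $G=G(T)\in2\mathcal H$ with the following properties.*

1. *$\mathbb E\|G-\mathbb EF(S)\|^2\le8\theta\,\mathbb E\|F(S)-\mathbb EF(S)\|^2$.*
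2. *$(G_O,G_A)=V+\rho$, where $V$ is $16L$-sub-Gaussian given $(O,A)$, and*
$$
\mathbb E|\rho|^2\le4\,\mathbb E\,\mathcal E_S(F(S))+162N\,16^{-L}.
$$

*Proof.* **Coefficients.** Let $h=1-3\delta$ and $t_j=h(1+\cos(j\pi/L))/2$ for $0\le j\le L$. Let $c_j$ be the value at $1$ of the $j$th Lagrange basis polynomial for these nodes. The sign of $c_j$ is $(-1)^j$, which is also the value at $t_j$ of the degree-$L$ Chebyshev polynomial for $[0,h]$. Hence

$$
\sum_j|c_j|=\cosh\big(L\operatorname{arcosh}(2/h-1)\big)\le\cosh1<2.
$$

Here we used $2/h-1\le1+8\delta$ and $\operatorname{arcosh}(1+y)\le\sqrt{2y}$. So $\gamma_d:=\sum_jc_jt_j^d$ equals $1$ for $0\le d\le L$, and $|\gamma_d|\le2$ for all $d$.

**Construction.** Freeze the inactive coordinates at $Q_x$, and extend $F$ multilinearly in the active ones. By convexity, the extension maps the unit cube into $\mathcal H$. Let $\zeta_x=0$ for inactive $x$, and otherwise let

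$$
\zeta_x:=\frac{1-Q_x}{1-q_x}\Big(\frac{T_x}{1-\delta}-q_x\Big).
$$

For $0\le t\le1-2\delta$, the point $Q+t\zeta$ lies in the cube. Indeed, $\zeta_x\ge-q_x$, and $Q_x+t\zeta_x\le1$ holds whenever $0\le t\le1-\delta/(1-q_x+\delta q_x)$. Define

$$
G:=\sum_jc_jF(Q+t_j\zeta)\in2\mathcal H .
$$

The $\zeta_x$ are independent and centered. For active $x$,

$$
\frac{\operatorname{Var}\zeta_x}{\operatorname{Var}S_x}\le\frac{\theta}{(1-q_x)(1-\delta)}\le2\theta\le\frac1{16}.
$$

For any multilinear map $g$, write $g(Q+y)=\sum_dg^{(d)}(y)$ in homogeneous parts. Distinct multilinear monomials in independent centered variables are orthogonal. So, in any Euclidean seminorm, these parts are orthogonal at both $y=\zeta$ and $y=S-Q$, and

$$
\mathbb E\|g^{(d)}(\zeta)\|^2\le(2\theta)^d\,\mathbb E\|g^{(d)}(S-Q)\|^2.\tag{3}
$$

We have $G=\sum_d\gamma_dF^{(d)}(\zeta)$ and $F^{(0)}=\mathbb EF(S)$. Thus (3) proves the first claim. It also gives $\mathbb EG_x^2\le4\,\mathbb EF_x(S)^2$ for each $x$.

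**The remainder.** On the trusted sample, take $V=0$ and $\rho=G_A$. This contributes at most $4\sum_x\Pi_x\mathbb EF_x(S)^2$ to $\mathbb E|\rho|^2$.

For $Q_x>0$, let $\zeta^x$ be $\zeta$ with its $x$th coordinate replaced by $1-Q_x$. On the log, take

$$
\rho_x:=\sum_jc_jF_x(Q+t_j\zeta^x),\qquad V_x:=G_x-\rho_x.
$$

The formula for $\rho_x$ is independent of $O_x$. Compare it with $\rho_x^\circ:=F_x(Q+\zeta^x)$, whose $x$th argument is $1$. By (3),

$$
\mathbb E(\rho^\circ_x)^2\le\mathbb E[F_x(S)^2\mid S_x=1].
$$

Let $\alpha$ and $\alpha+\beta$ be $F_x$ with its $x$th argument frozen at $Q_x$ and at $1$, respectively. Then $|\alpha|\le1$ and $|\beta|\le2$ on the cube, and

$$
F_x(Q+t\zeta^x)=\alpha(Q+t\zeta)+t\beta(Q+t\zeta).
$$

Therefore

$$
\rho_x-\rho_x^\circ=\sum_{d>L}(\gamma_d-1)\alpha^{(d)}(\zeta)+\sum_{d\ge L}(\gamma_{d+1}-1)\beta^{(d)}(\zeta).
$$

By (3), this difference has root mean square at most $9\cdot16^{-L/2}$. Since $\Pr(x\in O)\le Q_x$,

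$$
\mathbb E\sum_{x\in O}\rho_x^2\le2\,\mathbb E|F(S)_S|^2+162N\,16^{-L}.
$$

This proves the bound on $\rho$.

**The sub-Gaussian part.** Condition on $(O,A)$. We have $V_x=0$ for inactive $x$. For active $x\in O$,

$$
V_x=\varepsilon_xH_x(\zeta),\qquad \varepsilon_x:=\zeta_x-(1-Q_x),\qquad H_x(y):=\sum_jc_jt_j\,\partial_xF_x(Q+t_jy).
$$

The $\varepsilon_x$ are conditionally independent and centered, and each lies in an interval of length at most $2$. The function $H_x$ is multilinear and does not depend on $y_x$.

Color the pairs independently and uniformly with $1/\delta$ colors. Let $\zeta^{[k]}$ equal $0$ on color $k$ and $\zeta/(1-\delta)$ elsewhere. Averaged over the coloring, each coordinate of $\zeta^{[k]}$ equals that of $\zeta$. Multilinearity gives

$$
\langle\lambda,V\rangle=\mathbb E_{\rm color}\sum_kM_k,\qquad M_k:=\sum_{\substack{x\in O\text{ active}\\ \text{of color }k}}\lambda_x\varepsilon_xH_x(\zeta^{[k]}).
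$$

Since $t_j/(1-\delta)\le1-2\delta$, all arguments stay in the cube, so $|H_x(\zeta^{[k]})|\le4$.

Fix the coloring, and let $\lambda^{[k]}$ be the restriction of $\lambda$ to color $k$. The vector $\zeta^{[k]}$ is independent of the $\varepsilon_x$ of color $k$. By Hoeffding's lemma, $M_k$ is $4|\lambda^{[k]}|$-sub-Gaussian. By Hölder's inequality, sub-Gaussian parameters add even under dependence. So $\sum_kM_k$ has parameter at most

$$
4\sum_k|\lambda^{[k]}|\le4|\lambda|/\sqrt\delta=16L|\lambda|.
$$

Jensen's inequality removes the average over colorings. ∎

### A.4 Splitting a Law into Sub-Gaussian Pieces

**Lemma 4** (Splitting). *Let $X=V+\rho$ take finitely many values, where $V$ is $\frac12$-sub-Gaussian. There is a finite-valued $W$, generated from $X$ with fresh randomness, such that $X-\mathbb E[X\mid W]$ is 1-sub-Gaussian given $W$, and $I(X;W)\le2\,\mathbb E|\rho|^2$.*

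*Proof.* Choose $W$ to maximize

$$
\mathbb E\big|\mathbb E[X\mid W]\big|^2-2I(X;W).
$$

The objective is the average of a continuous function of the conditional law of $X$. By compactness and Carathéodory's theorem, a finite-valued maximizer exists.

Let $\mu$ be a conditional law of positive weight, and let $\nu\ll\mu$. For small $\epsilon>0$, refine $W$ by splitting $\mu=\epsilon\nu+(1-\epsilon)\mu'$. Per unit weight, the objective changes by

$$
\epsilon\big(|\mathbb E_\nu X-\mathbb E_\mu X|^2-2\,\mathrm{KL}(\nu\|\mu)\big)+O(\epsilon^2).
$$

The bracket is thus nonpositive for every $\nu$. By the Gibbs principle, $X-\mathbb E_\mu X$ is 1-sub-Gaussian under $\mu$.

A constant $W$ has a nonnegative objective. Using (1) and $I(V;W)\le I(X;W)$, we obtain

$$
2I(X;W)\le\mathbb E\big|\mathbb E[X\mid W]\big|^2\le2\,\mathbb E\big|\mathbb E[V\mid W]\big|^2+2\,\mathbb E|\rho|^2\le I(X;W)+2\,\mathbb E|\rho|^2.\qquad∎
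$$

### A.5 Proof of Theorem 2

The upper bound is Theorem 1. Abbreviate $\mathfrak M=\mathfrak M(\underline P,\Pi)$ and $\bar\Psi=\bar\Psi(Q,\Pi)$. We first show that every label $\omega$ yields a label $\omega^+$ with

$$
r(\omega^+)\le\frac{r(\omega)}{64}+N16^{-L},\qquad \eta(\omega^+)\le\Big(1+\frac1L\Big)\eta(\omega)+4096L^2\,\mathfrak M.\tag{4}
$$

**The new label.** Take $F^\omega$ from Lemma 2, and apply Lemma 3 to it to get $G^\omega$. Draw $(T,O,A)$ independently of $(\tilde S,D,\omega)$. Put

$$
\kappa:=\frac1{32L},\qquad G:=G^\omega(T),\qquad R:=\kappa G\in\mathcal H,\qquad X:=(R_O,R_A).
$$

Given $(O,A)$, we have $X=\kappa V+\kappa\rho$. The vector $\kappa V$ is $\frac12$-sub-Gaussian, because this holds for each value of $\omega$. Apply Lemma 4 given $(O,A)$, and set $\omega^+:=(O,A,W)$. Then $(\tilde S,D)\to\omega\to\omega^+$ is a Markov chain.

**Its information.** Since $(O,A)$ is independent of $\omega$, data processing and Lemmas 2–4 give

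$$
r(\omega^+)\le I(\omega;\omega^+)\le I(X;W\mid O,A)\le2\kappa^2\big(48\,r(\omega)+162N16^{-L}\big).
$$

As $\kappa\le1/96$, this proves the first part of (4).

**Its accuracy.** Given $\omega^+$, draw a conditionally independent copy $(\omega',T')$ of $(\omega,T)$. Let $R'$ and $X'$ be the corresponding objects. Give the learner the patterns $(O,A)$ and the ratings

$$
X+\xi,\qquad \xi:=X'-\mathbb E[X\mid\omega^+].
$$

Conditionally on $(\omega,T)$, this is a valid instance of our model:

- $R$ is a fixed element of $\mathcal H$.
- By (2), $O\sim P(T)$ with $P(T)\ge\underline P$, and $A\sim\Pi$ is independent of $O$.
- By Lemma 4, $\xi$ is 1-sub-Gaussian given $(\omega,T,O,A,W)$, hence also given $(\omega,T,O,A)$.

So $\mathbb E\|\hat R-R\|^2$ is at most the learner's worst-case risk.

Exchanging the two copies preserves their joint law and leaves the learner's input unchanged. Thus $\mathbb E\|\hat R-R'\|^2=\mathbb E\|\hat R-R\|^2$, and

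$$
2\,\mathbb E\big\|R-\mathbb E[R\mid\omega^+]\big\|^2=\mathbb E\|R-R'\|^2\le4\,\mathbb E\|\hat R-R\|^2 .
$$

Taking the infimum over learners gives $\mathbb E\|G-\mathbb E[G\mid\omega^+]\|^2\le2\mathfrak M/\kappa^2$. Lemmas 2 and 3 give $\mathbb E\|G-f_\omega\|^2\le8\theta\,\eta(\omega)$. By the Markov property and orthogonality,

$$
\begin{aligned}
\eta(\omega^+)-\eta(\omega)&=\mathbb E\big\|f_\omega-\mathbb E[f_\omega\mid\omega^+]\big\|^2\\
&\le\mathbb E\big\|f_\omega-\mathbb E[G\mid\omega^+]\big\|^2\le16\theta\,\eta(\omega)+4\mathfrak M/\kappa^2 .
\end{aligned}
$$

This is the second part of (4).

**Iteration.** By the volume bound in the span of $\mathcal H$, at most $(1+8N)^N$ translates of $\mathcal H/(4N)$ cover $\mathcal H$. Let $\omega_0$ be the index of the first translate containing $D$. Using Lemma 1(2),

$$
r(\omega_0)\le8N^2,\qquad \eta(\omega_0)\le\frac{\Delta^2}{16N^2}\le\frac{\bar\Psi}8 .
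$$

Apply (4) $L$ times. Since $2^L\ge8N$, the final label satisfies

$$
r(\omega_L)\le8N^2\,64^{-L}+2N\,16^{-L}\le\frac1{16N},\qquad \eta(\omega_L)\le e\Big(\frac{\bar\Psi}8+4096L^3\,\mathfrak M\Big).
$$

Because $\mathbb ED=0$ and $\|D\|\le\Delta$, Pinsker's inequality gives

$$
\mathbb E\|f_{\omega_L}\|^2\le2\Delta^2r(\omega_L)\le\bar\Psi/4.
$$

Hence $\eta(\omega_L)=\bar\Psi-\mathbb E\|f_{\omega_L}\|^2\ge3\bar\Psi/4$. Comparing the two bounds on $\eta(\omega_L)$ yields

$$
\mathfrak M\ge\frac{3/4-e/8}{4096\,e\,L^3}\,\bar\Psi\ge\frac{\bar\Psi}{2^{15}L^3}.\qquad∎
$$

### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* Lemma 1(2) gives $\Psi\ge\Omega$. Now let $\mu$ be admissible, let $u>0$, and suppose that $p_u:=\mu(\langle\tau,D\rangle>u)$ is positive. Symmetry gives $p_u\le1/2$.

By Lemma 1(3), the conditional mean $\bar D$ on this event satisfies $\mathcal E_O(\bar D)\le12\log(1/p_u)$. Shrinking $\bar D$ into the feasible set of $\Omega$ shows that $u^2\le12\Omega\log(1/p_u)$. Therefore $\mu(\langle\tau,D\rangle^2>v)\le2e^{-v/(12\Omega)}$ for $v>0$, where the right side is zero if $\Omega=0$. Integrating over $v$ gives $\Psi\le24\Omega$. ∎

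*Proof of Corollary 2.* The class $\mathcal H$ is the unit ball of the max-norm. Let $J$ be the all-ones matrix, so that $\tau=J/n^2$.

For the lower bound, $Q\equiv q=256L^3p\le1/4$. By the Chernoff bound, with probability at least $1/2$ every row of $S\sim Q$ has at most $2qn$ ones. The factorization $S=SI$ then shows that $S\in\sqrt{2qn}\,\mathcal H$. Set

$$
c:=\min\big\{(1+\sqrt{2qn})^{-1},\ (\pi n^2)^{-1/2}\big\}.
$$

The matrix $c(J-S)$ is feasible for $\Omega(S,\Pi)$ and has average at least $c/2$.

For the upper bound, let $O\sim\underline P$ and let $D$ be feasible for $\Omega(O,\Pi)$. Cauchy–Schwarz gives $\langle\tau,D\rangle^2\le1/(\pi n^2)$. Since $D$ has nuclear norm at most $n$, we also have

$$
pn^2|\langle\tau,D\rangle|\le n\|O-pJ\|_{\rm op}+\sqrt{\#O}.
$$

The matrix Bernstein inequality gives $\mathbb E\|O-pJ\|_{\rm op}^2\lesssim pn\log n$ for $pn\ge\log n$. Theorem 2 and Corollary 1 finish the proof. ∎

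## B Related Work

***Learning from MNAR Feedback and Domain Adaptation.*** Bonner and Vasile [2018] combine MCAR and MNAR ratings. Ma and Chen [2019] estimate propensities under a nuclear-norm assumption on them, and Wang et al. [2021] use balancing weights for matrix completion. PMD descends from the discrepancies of Mansour et al. [2009] and Ben-David et al. [2010]. Ma et al. [2023] obtain minimax rates for kernel classes under bounded likelihood ratios. Theorem 2 applies to each class, loss and floor separately, and compares against all learners.

***Estimation with Unknown Propensities.*** The closest earlier result is that of Robins and Ritov [1997]. They show that, with an unrestricted outcome model, estimators that ignore the propensities fail where IPS succeeds. Lower bounds are known for Hölder classes [Robins et al., 2009] and high-dimensional discrete covariates [Zeng et al., 2024]. Those bounds hold with independent noise, so Theorem 2 does not subsume them. Blanc and Valiant [2025] relate adaptive and oblivious corruptions of a sample, at a polynomial cost in sample size. In our reduction it is the true matrix that must be made oblivious, and the cost is polylogarithmic.

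***Proof Techniques.*** Lemma 2 uses Marton's coupling. Chebyshev polynomials are an established tool for statistical lower bounds [Wu and Yang, 2019], and the coloring in Lemma 3 is a standard decoupling device [de la Peña and Giné, 1999]. Lemma 4 combines the optimality condition of rate–distortion theory [Blahut, 1972] with the entropy characterization of sub-Gaussian laws [Bobkov and Götze, 1999].
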